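# Minimax regret in reachable and identifiable Block Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Block Markov Decision Process (BMDP) has $n$ observable contexts whose dynamics are governed by $S$ hidden states. Van Vuren, Sloothaak, Wolf and Sanders studied reachable and identifiable BMDPs with $A$ actions and horizon $H$. They placed the optimal regret after $T$ steps between $\Omega(\sqrt{AT}+n)$ and $\tilde O(H\sqrt{SAT}+nS^3A+nSH^3)$, leaving its dependence on $S$, $A$ and $H$ undetermined.

We determine that dependence. For every $T$, the minimax regret on this class has order
$$\min\big\{T,\;\;H+\sqrt{nAT},\;\;H+\sqrt{SAT}+n+S\sqrt n\big\},$$
up to one factor $\ln T$. The price of learning the latent structure is thus $n+S\sqrt n$, and it becomes superlinear in $n$ once $S$ exceeds $\sqrt n$. The algorithm attaining this rate uses exhaustive search. A polynomial-time variant has regret $\tilde O(H+\sqrt{SAT}+nS)$.

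## 1 Introduction

### 1.1 Motivation

A learner that treats $n$ observations as unrelated states must learn to act in each of them separately. If the observations fall into a few groups with identical dynamics, it can pool its data instead. The groups must first be found, however, and this also costs regret. To know when clustering pays off, we need its cost as a function of all the problem's parameters.

### 1.2 The price of clustering in Block MDPs

In a BMDP, an unknown decoding function $f$ assigns each context to a latent state. The next latent state is drawn from a kernel $p$, and the next context from an emission distribution $q$. Rewards are known and may depend on the context and on the step. Section 2 gives the details.

Van Vuren et al. [1] analyzed an algorithm that explores uniformly, estimates $f$ by the method of Jedra et al. [2], and then acts optimistically. For $T=\Omega(H^4S^3A)$, $SH=O(n)$ and $A,T=n^{O(1)}$, its regret is
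$$\tilde O\big(H\sqrt{SAT}+nS^3A+nSH^3\big).\tag{1}$$
They also proved a lower bound $\Omega(\sqrt{AT}+n)$ for $A\ge S/2$. To our knowledge these are the best bounds for this class. We improve both until they meet.

### 1.3 Summary of results

#### 1.3.1 Structural properties

We use the class of [1], with its conditions imposed at the given value of $n$. The initial context is uniform throughout. Write $n_s=|f^{-1}(s)|$.

**Definition 1.1.** Let $\eta>1$. A BMDP is *$\eta$-reachable* if all ratios
$$\frac{p(s_2\mid s_1,a)}{p(s_3\mid s_1,a)},\qquad \frac{p(s_1\mid s_2,a)}{p(s_1\mid s_3,a)},\qquad \frac{q(x\mid s)}{q(y\mid s)}\ \ (x,y\in f^{-1}(s)),\qquad \frac{n_{s_1}}{n_{s_2}}$$
are at most $\eta$.

**Definition 1.2.** An $\eta$-reachable BMDP $\Phi$ is *$\mathcal I$-identifiable* if $\min_x I_\eta(x;\Phi)\ge\mathcal I$, with $I_\eta$ as in (5).

For $K$ episodes, put $T=KH$, $\ell=2\ln(2nAT)$, and
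$$\mathcal R=\min\big\{T,\;H+\sqrt{nAT},\;H+\sqrt{SAT}+n+S\sqrt n\big\}.\tag{2}$$

#### 1.3.2 Regret lower bound

**Theorem 1.3.** *For every $\eta>1$ there are $C_0,\mathcal I_0,c>0$, depending only on $\eta$, with the following property. Let $S\ge4$, $A\ge3$, $H\ge2$, $n\ge C_0S$ and $K\ge1$. For every learning algorithm $\mathcal L$, some $\eta$-reachable and $\mathcal I_0$-identifiable BMDP $\Phi$ has*
$$\mathrm{Reg}_K(\mathcal L;\Phi)\ge c\,\mathcal R.$$

Compared with [1], the leading term gains a factor $\sqrt S$, the term $S\sqrt n$ is new, and $A\ge S/2$ is no longer required.

#### 1.3.3 Two-phase algorithm and regret upper bound

Algorithm 1 in Section 4 first decodes the latent states and then eliminates suboptimal actions.

**Theorem 1.4.** *For $\eta>1$ and $\mathcal I>0$ there is $C=C(\eta,\mathcal I)$ such that, for all $n,S,A,H,K$, the regret of Algorithm 1 on any $\eta$-reachable and $\mathcal I$-identifiable BMDP is at most:*

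- *(i) $C\big(H+\sqrt{SAT\ell}+(n+S\sqrt n)\ell\big)$ with the collision decoder;*
- *(ii) $C\big(H+\sqrt{SAT\ell}+nS\ell^2\big)$ with the spectral decoder;*
- *(iii) $C\big(H+\sqrt{nAT\ell}\big)$ with no decoder.*

*Variants (ii) and (iii) run in polynomial time.*

**Corollary 1.5.** *Under the conditions of Theorem 1.3, and for $0<\mathcal I\le\mathcal I_0$, the minimax regret over $\eta$-reachable and $\mathcal I$-identifiable BMDPs lies between $c\mathcal R$ and $C'\mathcal R\ln T$, where $C'=C'(\eta,\mathcal I)$.*

Indeed, if $T\le n\vee A$ then $\mathcal R=T$, which bounds the regret of every algorithm. Otherwise $\ell\le8\ln T$, and we use the better of (i) and (iii).

The three entries of (2) correspond to not learning, ignoring the latent structure, and clustering first. Already the polynomial-time bound (ii) removes the factor $H$ from the leading term of (1). It also replaces $nS^3A+nSH^3$ by $nS+H$ and needs no relation between the parameters.

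Three qualifications apply.

- The collision decoder takes exponential time. We do not know whether (i) is attainable in polynomial time.
- As in [1], we treat $\eta$ and $\mathcal I$ as constants and do not optimize the dependence on them.
- Unlike the algorithm of [1], ours uses private randomness and takes as input $K$, an upper bound on $\eta$, and a lower bound on the separation. Our constants are polynomial in $\eta$ and the inverse separation. In the setting $n\to\infty$ of [1], one may therefore supply $\ln n$ and $1/\ln n$ as these two bounds at a polylogarithmic cost.

### 1.4 Summary of proof techniques

#### 1.4.1 Proof of the regret lower bound

In our instances, only costly actions separate the latent states. Each state responds to these actions with an unknown distribution on order $S$ outcomes. Relating a context to its state then requires coincidences between its samples and those of other contexts in that state. With $M$ costly actions, a typical context has order $(M/n)(M/S)/S$ coincidences. This produces the threshold $M\asymp S\sqrt n$.

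#### 1.4.2 Proof of the regret upper bound

A random list of $O(\ell)$ actions separates all latent states, which removes $A$ from the cost of clustering. The budget $n+S\sqrt n$ can be much smaller than $S^2$, so we cannot estimate $p$ even for one action. We instead estimate inner products of transition profiles by counting coincidences. Maximizing one such statistic gives blocks that are mostly pure. We then use these blocks as coordinates and extract the latent states one at a time.

In the second phase, reachability makes the Bellman operator a contraction in span. We apply one backup per epoch, using fresh data, and let the epochs grow slowly enough for the contraction to absorb earlier errors. This phase incurs no additive term in $n$ or $S^2A$.

### 1.5 Related literature

#### 1.5.1 Regret minimization with unknown latent structure

The model, the two-phase architecture, and the use of rewarding and unrewarding latent states in hard instances come from [1, 2]. Earlier, [3] used spectral methods under different assumptions. As computed in [1], its bound has an additive term $n^2SA$ on the present class. For context-lumpable bandits without separation [4], Lu and Zhang [5] recently obtained the optimal regret, $\tilde\Theta(\sqrt{S(n+A)T})$ in our notation. That model has no controlled transitions, and $n$ remains in its leading term.

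#### 1.5.2 Latent state estimation and clustering

The decoder of [2] descends from clustering in Block Markov Chains [6]. The closest precedent for $n+S\sqrt n$ is due to Thuot et al. [7]. For active clustering of $n$ sub-Gaussian arms into $S$ groups in dimension $d$, they find a budget of order $n+\sqrt{dSn}$, up to logarithms and the signal-to-noise ratio. Our lower bound shares their idea of randomizing the group profiles and revealing all labels but one. Their learner chooses which arm to sample and knows the coordinates. Here contexts arrive at random, and the coordinates are themselves unknown clusters.

Collision statistics come from distribution testing [8], and Poissonized sampling from a Markov chain appears in [9]. Our block selection is a collision-based analogue of least-squares block fitting [10]. The spectral decoder follows the projection method of [11, 12].

#### 1.5.3 Regret minimization with known structure

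Zanette and Brunskill [13] showed that a bounded range of values removes $H$ from the leading term of tabular regret. Their additive term is at least of order $S^2A$ and is polynomial in $H$, which is too large for (2). For general time-homogeneous MDPs, removing such terms is posed as an open problem in [14]. We avoid them by combining reachability with action elimination [15] and a greedy exploration design in the spirit of [16].

## 2 Model definitions

**Elementary notation.** We write $[m]=\{1,\dots,m\}$, $\operatorname{avg}$ for a uniform average, and $\operatorname{sp}(v)=\max v-\min v$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}$ is its Bernoulli version. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\eta$ and $\mathcal I$. In Section 3 and Appendices A and B they depend only on $\eta$.

### 2.1 Block Markov Decision Processes

Given $f:[n]\to[S]$, a kernel $p$, and distributions $q(\cdot\mid s)$ on $f^{-1}(s)$, the transition kernel is
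$$P(y\mid x,a)=p(f(y)\mid f(x),a)\,q(y\mid f(y)).$$
An episode is a sequence $(x_1,a_1,\dots,x_H,a_H,x_{H+1})$ with $x_1$ uniform on $[n]$. The rewards $r_h(x,a)\in[0,1]$ are known.

Let $\kappa=2\eta^3$ and $\gamma=1-1/\kappa$. Reachability implies
$$\frac1{\eta S}\le p\le\frac\eta S,\qquad \frac n{\eta S}\le n_s\le\frac{\eta n}S,\qquad \frac S{\eta^2n}\le q(y\mid f(y))\le\frac{\eta^2S}n,\qquad \frac1{\kappa n}\le P\le\frac\kappa n.\tag{3}$$

### 2.2 Policies, value functions and regret

Before episode $k$, a learning algorithm chooses a memoryless policy $\pi_{k,h}(a\mid x)$ from past episodes and private randomness. Write $Pv(x,a)=\sum_yP(y\mid x,a)v(y)$. The optimal values satisfy $Q_h^*=r_h+PV^*_{h+1}$, $V_h^*(x)=\max_aQ_h^*(x,a)$ and $V^*_{H+1}=0$.

Let $V^\pi$ be the value of $\pi$, and let $\mathrm{gap}_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. The regret is
$$\mathrm{Reg}_K(\mathcal L;\Phi)=\sum_{k=1}^K\mathbb E\big[V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big]=\sum_{k=1}^K\sum_{h=1}^H\mathbb E\big[\mathrm{gap}_h(x_{k,h},a_{k,h})\big],\tag{4}$$
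where the second equality follows by telescoping.

### 2.3 Separation of latent states

Fix $x$, and let $s=f(x)$ and $q_x=q(x\mid s)$. For $\tilde s\ne s$ and $c>0$, move $x$ to $\tilde s$ with emission probability $cq_x$, renormalizing the other emissions and keeping $p$. Let $\omega(t,a)$ be the probability of latent state $t$ and action $a$ in this modified BMDP under the uniform policy, averaged over $h\in[H]$. The information quantity of [1, 2] is
$$\begin{aligned}I_\eta(x;\Phi)=\min_{\tilde s\ne s}\ \inf_{c\in[1/\eta,\eta]}\Big\{&n\sum_{t,a}\omega(t,a)\,\mathrm{kl}\big(cq_xp(\tilde s\mid t,a),\,q_xp(s\mid t,a)\big)\\&+ncq_x\sum_a\omega(s,a)\,\mathrm{KL}\big(p(\cdot\mid\tilde s,a),p(\cdot\mid s,a)\big)\Big\}.\end{aligned}\tag{5}$$

We work with a quadratic counterpart. Define
$$\Delta(s,\tilde s;c)=S^2\operatorname*{avg}_{t,a}\Big[\big(cp(\tilde s\mid t,a)-p(s\mid t,a)\big)^2+\big(p(t\mid\tilde s,a)-p(t\mid s,a)\big)^2\Big]\tag{6}$$
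and $\Delta(\Phi)=\min_{s\ne\tilde s}\min_{c\in\mathbb R}\Delta(s,\tilde s;c)$. Appendix A proves the following.

**Lemma 2.1.** *There is $C_1$, polynomial in $\eta$, such that every $\eta$-reachable $\Phi$ with $n\ge\kappa S$ satisfies $\Delta(\Phi)/C_1\le\min_xI_\eta(x;\Phi)\le C_1\Delta(\Phi)$.*

## 3 Regret lower bound

### 3.1 Proof outline

Fix an algorithm, and let $\mathfrak R$ be the supremum of its regret over the class. Part 1 constructs the hard instances. Part 2 hides the optimal actions and shows that
$$\mathfrak R\gtrsim H\qquad\text{and}\qquad\mathfrak R\gtrsim\min\{T,\sqrt{SAT}\}.\tag{7}$$
Part 3 hides the decoding function and shows that
$$\mathfrak R\gtrsim\min\{T,\sqrt{nAT},\,n+S\sqrt n\}.\tag{8}$$
The three right-hand sides sum to at least $\mathcal R$, so Theorem 1.3 follows. The auxiliary results are proved in Appendix B.

### 3.2 Proof of Theorem 1.3

#### Part 1: Construction of the hard instances

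Choose $\rho\in(0,1/2]$ with $((1+\rho)/(1-\rho))^2\le\eta$, and let $C_0=\max\{22/\rho,\kappa\}$. Set
$$J=\lfloor S/4\rfloor,\qquad D=S-2J,\qquad b=\lfloor n/S\rfloor,\qquad v=\lfloor\rho b/11\rfloor\ge1.$$
Then $J\ge S/7$, $S/2\le D\le5J$, and $1/14\le bJ/n\le1/4$.

There are $2J$ *target* states $(j,\sigma)\in[J]\times\{\pm1\}$, each with a fixed set of $b$ contexts. The other contexts, of which there are at least $n/2$, are *decision* contexts. They belong to $D$ decision states, indexed by $[D]$.

Fix a set $\mathcal X$ of $Dv\ge\rho n/88$ decision contexts. Give the remaining decision contexts fixed labels, so that each decision state receives between $b-v$ and $b-v+2$ of them. Call $f$ *admissible* if it agrees with these choices and maps $\mathcal X$ to $[D]$ with at most $10v$ contexts per state. For admissible $f$, every $n_s$ lies in $[(1-\rho)b,(1+\rho)b]$.

The first $A_0=\lceil A/2\rceil\ge2$ actions are *safe*. The others, at least $A/3$ in number, are *probes*. For $u\in[-\rho,\rho]^J$, let $\nu_u$ give mass $1/n$ to each decision context and mass $(1+\sigma u_j)/n$ to each context of $(j,\sigma)$.

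**Definition 3.1.** Let $f$ be admissible, $\xi\in[-1,1]^{D\times J}$, $a^*\in[A_0]^D$ and $\varepsilon\in(0,\rho]$. The instance $\Phi(f,\xi,a^*,\varepsilon)$ has
$$P(\cdot\mid x,a)=\begin{cases}\nu_{\rho\xi(s,\cdot)}&\text{if }f(x)=s\in[D]\text{ and }a\text{ is a probe},\\ \nu_{\varepsilon\mathbf 1}&\text{if }f(x)=s\in[D]\text{ and }a=a_s^*,\\ \nu_0&\text{otherwise.}\end{cases}$$
The reward is $1$ for safe actions at decision contexts and for all actions in the states $(j,+1)$. It is $0$ otherwise.

This is a BMDP with uniform emissions. Its rewards reveal nothing about $f$, $\xi$ or $a^*$.

**Proposition 3.2.** *There are $\mathcal I_0=\mathcal I_0(\eta)>0$ and a set $\Xi\subset[-1,1]^{D\times J}$ of uniform measure at least $0.99$ such that every instance with $\xi\in\Xi$ is $\eta$-reachable and $\mathcal I_0$-identifiable.*

Let $N^{\rm pr}$ count the probes played at decision contexts. For a set $\mathcal U$ of decision contexts, put
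$$Z_{\mathcal U}(a)=\operatorname*{avg}_{x\in\mathcal U,\ k\le K,\ h<H}\pi_{k,h}(a\mid x),\qquad Z_x=Z_{\{x\}}(a^*_{f(x)}).$$

**Lemma 3.3.** *In every instance,*
$$\mathrm{Reg}_K\ge\tfrac12\mathbb E[N^{\rm pr}]\qquad\text{and}\qquad\mathrm{Reg}_K\ge\frac{\varepsilon T}{28n}\sum_{x:\,f(x)\in[D]}\mathbb E[1-Z_x].$$

#### Part 2: The regret of learning the transition kernel

We use the following form of the standard bandit argument [17].

**Lemma 3.4.** *Consider an MDP on $[n]$ in which every transition enters each decision context with probability $1/n$, and all safe actions in $\mathcal U$ lead to $\nu_0$. Draw a safe action $a^\circ$ with $\max_a\mathbb P[a^\circ=a]\le\beta$. Without telling the learner which action was drawn, change its transition law in $\mathcal U$ to $\nu_{\varepsilon\mathbf 1}$. Then*
$$\mathbb E[Z_{\mathcal U}(a^\circ)]\le\beta+\varepsilon\sqrt{\beta T|\mathcal U|/n}.$$

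Fix an admissible $f$ and $\xi\in\Xi$, and draw the $a_s^*$ independently and uniformly. The first policy is independent of $a^*$. Lemma 3.3, applied to the first episode with $\varepsilon=\rho$, therefore gives $\mathfrak R\ge\rho H/112$.

Next take $\varepsilon=\min\{\rho,\frac18\sqrt{SA/T}\}$. For each $s\in[D]$, condition on the other optimal actions and apply Lemma 3.4 to $\mathcal U=f^{-1}(s)$. Since $|\mathcal U|\le2n/S$ and $1/A_0\le\min\{1/2,2/A\}$, we get $\mathbb E[Z_{\mathcal U}(a_s^*)]\le3/4$. Lemma 3.3 yields $\mathfrak R\ge\varepsilon T/224$. This proves (7).

#### Part 3: The regret of learning the latent structure

Let $B=\min\{A_0,D\}\ge2$, and fix
$$a_s^*=1+(s\bmod B),\qquad\varepsilon=\min\big\{\rho,\tfrac1{200}\sqrt{nB/T}\big\}.$$
Draw $f$ uniformly among admissible maps. Independently draw $\xi$ uniformly from $[-1,1]^{D\times J}$. Let $\mathbb P$ be the joint law of the instance and the interaction.

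*Most contexts receive few probes.* Put
$$M=200\,\mathfrak R,\qquad m=\lfloor100M/(Dv)\rfloor,\qquad m'=\lfloor1000M/D\rfloor\ge m.$$
For $x\in\mathcal X$, let $\mathcal E_x$ be the event that $x$ is probed at most $m$ times and the other contexts of its latent state at most $m'$ times in total.

By Proposition 3.2, Lemma 3.3 and Markov's inequality, $\mathbb P[N^{\rm pr}>M]\le0.02$. Suppose $N^{\rm pr}\le M$. Then at most $Dv/100$ contexts receive more than $m$ probes. At most $D/1000$ states receive more than $m'$ probes, and these contain at most $Dv/100$ contexts of $\mathcal X$. Hence
$$\operatorname*{avg}_{x\in\mathcal X}\mathbb P[\mathcal E_x^c]\le0.04.\tag{9}$$

*Few probes carry little information.* Define $\mathbb P^x$ as $\mathbb P$, except that probes at $x$ lead to $\nu_0$.

**Lemma 3.5.** *For $x\in\mathcal X$, $\ \mathbb E[Z_x\mathbf 1_{\mathcal E_x}]\le\mathbb E^x[Z_x]+\sqrt{\min\{m,\,4mm'/S\}}$.*

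The minimum is $O(\min\{\mathfrak R/n,\ \mathfrak R^2/(nS^2)\})$. Thus there is $c_1=c_1(\eta)>0$ such that the square root is at most $0.01$ whenever $\mathfrak R\le c_1(n+S\sqrt n)$. We assume this inequality, since otherwise (8) already holds.

*Without probes, each context is a separate bandit.* Condition on $\xi$ and on all labels except $f(x)$. Fewer than $D/10$ states already hold $10v$ contexts of $\mathcal X$, so $f(x)$ is uniform on at least $0.9D$ states. Each action is optimal in at most $\lceil D/B\rceil\le\min\{2D/3,2D/B\}$ states.

Under $\mathbb P^x$, the transition kernel depends on $f(x)$ only through $a^*_{f(x)}$. Lemma 3.4 therefore applies with $\mathcal U=\{x\}$ and $\beta=\min\{3/4,3/B\}$. It gives $\mathbb E^x[Z_x]\le0.76$.

With (9) and Lemma 3.5, we obtain $\operatorname{avg}_{x\in\mathcal X}\mathbb E[Z_x]\le0.81$. Consequently,
$$\operatorname*{avg}_{x\in\mathcal X}\mathbb E\big[(1-Z_x)\mathbf 1\{\xi\in\Xi\}\big]\ge0.18.$$
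As $|\mathcal X|\ge\rho n/88$, Lemma 3.3 gives $\mathfrak R\gtrsim\varepsilon T\gtrsim\min\{T,\sqrt{nBT}\}$.

If $B=A_0$, this implies (8). Otherwise $B=D\ge S/2$, and (8) follows from $\sqrt{nST}\ge\min\{T,nS\}$ and $2nS\ge n+S\sqrt n$. ∎

## 4 Algorithm description

The algorithm takes $K$, $\eta$, and a lower bound $\Delta\in(0,1]$ on $\Delta(\Phi)$. When $n\ge\kappa S$, Lemma 2.1 permits $\Delta=\min\{1,\mathcal I/C_1\}$. Set
$$\delta=\frac\Delta{2\kappa^3},\qquad\epsilon=\frac{\delta^2}{10^4},\qquad R=\lceil4\ell/\delta\rceil.$$
Ties are broken by a fixed rule. Symbols local to Section 3 are reused from here on.

### 4.1 Outer loop

**Algorithm 1.**

1. If no decoder is selected or $n<\kappa S$, let $g(x)=x$ and $S'=n$. Otherwise compute $g:[n]\to[S]$ as in Section 4.2, and let $S'=S$.
2. Run the routine of Section 4.3 with the labels $g$.

The algorithm stops after $K$ episodes in total.

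### 4.2 Latent state estimation

#### 4.2.1 Collecting data

The routine $\mathrm{Sample}(\mathbf a,m)$ takes a list $\mathbf a$ of actions and runs for $\lceil8\kappa n(m+\ell)/H\rceil$ episodes. At each step it draws a uniform index $i$ of the list and plays $a_i$. For each $x$ it draws an independent $\tau_x\sim\mathrm{Poi}(m)$ and returns the first $\tau_x$ records $(i,x,y)$ of transitions out of $x$, or all of them if there are fewer.

A decoder requests $L'$ *arrays of intensity* $\lambda$, which are produced as follows.

1. Call $\mathrm{Sample}((1,\dots,A),m_0)$ with $m_0=12\kappa\ell/\epsilon^2$. Let $\hat d(y)$ be the number of records ending in $y$ divided by $m_0$, or $1/\kappa$ if that is larger.
2. Draw $a_1,\dots,a_R$ independently and uniformly from $[A]$. Call $\mathrm{Sample}((a_1,\dots,a_R),\,2L'\lambda nR)$.
3. Retain each new record $(i,x,y)$ with probability $1/(\kappa\hat d(y))$. Put each retained record on one of $2L'$ piles, chosen uniformly.
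4. Pair the piles. In the second pile of each pair, replace $(i,x,y)$ by $(R+i,y,x)$. The counts in a pair form one array $N(i,x,y)$, indexed by $[2R]\times[n]\times[n]$.

Step 3 corrects for unequal emission probabilities. Step 4 lets us treat incoming and outgoing transitions alike. We write $N(i,U,B)=\sum_{x\in U,y\in B}N(i,x,y)$.

#### 4.2.2 The collision decoder

Set
$$b=\max\{1,\lfloor\epsilon n/S\rfloor\},\qquad G=\lceil(1-\epsilon)n/b\rceil,\qquad L=\Big\lceil\frac{b^2}{\epsilon^4n}\Big\rceil,\qquad\lambda=\frac1{\epsilon b\sqrt{Ln}}.$$
A *packing* is a family of $G$ disjoint subsets of $[n]$, each of size $b$.

Request $6L$ arrays and divide them into three batches of the form $(N_j,N'_j)_{j\le L}$. For a packing $\mathcal G$ and sets with $1\le|U|\le|U'|=b$, each batch gives a statistic
$$\hat c_{\mathcal G}(U,U')=\frac1{\lambda^2b^3|U|}\operatorname*{avg}_{j\le L,\ i\le2R,\ B\in\mathcal G}\mathbf 1\{N_j(i,U,B)\ge1\}\,\mathbf 1\{N'_j(i,U',B)\ge1\}.\tag{10}$$
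A superscript indicates the batch. The decoder has two steps.

1. Choose the packing $\mathcal G$ that maximizes $\operatorname{avg}_{U\in\mathcal G}\hat c^{(1)}_{\mathcal G}(U,U)$.
2. For $s=1,\dots,S$, choose the set $U$ of $b$ unlabeled contexts that maximizes $\hat c^{(2)}_{\mathcal G}(U,U)$. Give label $s$ to every unlabeled $x$ with
$$\hat c^{(3)}_{\mathcal G}(\{x\},U)\ge\hat c^{(2)}_{\mathcal G}(U,U)-\delta/10.\tag{11}$$

#### 4.2.3 The spectral decoder

Set $L=\lceil6\ell\rceil$, $\lambda=10\eta S/(\epsilon^2n)$ and $n'=2Rn$. Request $2L$ arrays $(N_j,N_j')_{j\le L}$ and view them as $n\times n'$ matrices with rows indexed by $x$. Let $\Pi$ project onto the top $2S$ right singular vectors of $\sum_jN_j$. Give $x$ and $x'$ the same label exactly when
$$\big|(N'_j(x,\cdot)-N'_j(x',\cdot))\Pi\big|\le\tfrac12\lambda\sqrt{\delta n'}$$
for more than half of the $j$. Here $|\cdot|$ is the Euclidean norm.

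If either decoder fails to produce a partition into $S$ sets, it returns an arbitrary $g$.

### 4.3 Q-values and elimination routine

For $h\in[H]$, initialize $\mathcal A_h^0(x)=[A]$, $\hat V_h^0=0$ and $E_h^0=\kappa$. Let $\hat V^j_{H+1}=0$ and $E^j_{H+1}=0$ for all $j$. Epoch $j=1,2,\dots$ lasts $K_j=\lceil\gamma^{-j/2}\rceil$ episodes and has three steps.

**Design.** Start with loads $\Lambda(s,a)=0$ on $[S']\times[A]$. For each $(h,x)$ in turn, place $A$ tokens one at a time. Each token goes to an action $a\in\mathcal A_h^{j-1}(x)$ with the smallest current load $\Lambda(g(x),a)$ and raises that load by one. Let $\pi_h^j(a\mid x)$ be the fraction of these tokens placed on $a$. With the final loads, define
$$m_j(s,a)=\frac{K_j\Lambda(s,a)}{\kappa nA},\qquad\beta_h^j(x)=\max_{a\in\mathcal A_h^{j-1}(x)}\kappa\sqrt{\frac{8\ell}{m_j(g(x),a)}}.$$

**Estimation.** Play $\pi^j$ throughout the epoch. For each $(s,a)$ with positive load, take the next contexts of the first $\lceil m_j(s,a)/2\rceil$ visits to $(s,a)$ in this epoch, pooling all steps. For each $h$, average $V=\hat V^{j-1}_{h+1}$ over these contexts, using $0$ if there are too few. Let $\hat U_h^j(s,a)$ be the projection of this average onto the interval
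$$\kappa^{-1}\operatorname{avg}V+\gamma\,[\min V,\max V].\tag{12}$$

**Update.** For $a\in\mathcal A_h^{j-1}(x)$, put $\hat Q_h^j(x,a)=r_h(x,a)+\hat U_h^j(g(x),a)$. Let $\hat V_h^j(x)$ be its maximum over these actions, and set
$$\mathcal A_h^j(x)=\big\{a\in\mathcal A_h^{j-1}(x):\hat V_h^j(x)-\hat Q_h^j(x,a)\le E^{j-1}_{h+1}+2\beta_h^j(x)\big\},$$
$$E_h^j=\gamma E_{h+1}^{j-1}+\kappa\operatorname*{avg}_x\beta_h^j(x).$$

## 5 Regret analysis of Algorithm 1

### 5.1 Proof outline

Part 1 reduces the data of the first phase to independent Poisson variables. Part 2 shows that both decoders recover $f$ exactly. Part 3 bounds the regret of the second phase. The lemmas and Proposition 5.4 are proved in Appendix C. We repeatedly use $e^{-\ell}=(2nAT)^{-2}$.

### 5.2 Proof of Theorem 1.4

#### Part 1: Reduction to independent counts

Let $\bar p(t)=\operatorname{avg}_{x,a}p(t\mid f(x),a)$ and $d(y)=nq(y\mid f(y))\,\bar p(f(y))$. For $i\le R$, define
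$$W_i(x,y)=\frac{p(f(y)\mid f(x),a_i)}{\kappa\,\bar p(f(y))},\qquad\tilde W_i(x,y)=\frac{d(y)}{\hat d(y)}W_i(x,y).$$
Let $W_{R+i}$ and $\tilde W_{R+i}$ be their transposes. The profile $w_x=(W_i(x,y))_{i\le2R,\,y\in[n]}$ depends on $x$ only through $f(x)$. In what follows, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are defined by averaging over coordinates.

**Lemma 5.1.** *After modifying the data on an event of probability $O(1/T)$, the following holds. Given $\hat d$ and $a_1,\dots,a_R$, all entries of all arrays are independent, with $N(i,x,y)\sim\mathrm{Poi}(\lambda\tilde W_i(x,y))$. Moreover, with probability $1-O(1/T)$,*
$$W,\tilde W\in[0,1]\ \text{ and }\ |\tilde W-W|\le\epsilon\ \text{ entrywise},\qquad\|w_x-w_{x'}\|^2\ge\delta\ \text{ whenever }f(x)\ne f(x').\tag{13}$$

In Part 2 we condition on $\hat d,a_1,\dots,a_R$ satisfying (13).

#### Part 2: Exact recovery

For a packing $\mathcal G$ and a nonempty set $U$, define the compressed profile
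$$u_U(i,B)=\operatorname*{avg}_{x\in U,\,y\in B}W_i(x,y),\qquad i\le2R,\ B\in\mathcal G.$$
Write $u_x=u_{\{x\}}$ and $e(\mathcal G)=\operatorname{avg}_{U\in\mathcal G}\|u_U\|^2$.

**Lemma 5.2.** *For fixed $\mathcal G,U,U'$ as in (10),*
$$\mathbb P\big[|\hat c_{\mathcal G}(U,U')-\langle u_U,u_{U'}\rangle|>5\epsilon\big]\le2e^{-|U|\ell},\qquad \mathbb P\Big[\big|\operatorname*{avg}_{U\in\mathcal G}\hat c_{\mathcal G}(U,U)-e(\mathcal G)\big|>5\epsilon\Big]\le2e^{-Gb\ell}.$$

**Proposition 5.3.** *With probability $1-O(1/T)$, the collision decoder returns $f$ up to relabeling.*

*Proof. Step 1: the chosen blocks are mostly pure.* There are at most $n^{Gb}$ packings. By Lemma 5.2, outside probability $2ne^{-\ell}$ the first batch estimates every $e(\mathcal G)$ within $5\epsilon$. Assume this.

A packing covers at least $(1-\epsilon)n$ contexts. Restricting the average of a $[0,1]$-valued function to the covered contexts therefore changes it by at most $\epsilon$.

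Some packing has each of its blocks inside one latent state. This is clear if $b=1$. Otherwise it follows from $\sum_s\lfloor n_s/b\rfloor\ge n/b-S\ge(1-\epsilon)n/b$. Such a packing has $e\ge e_0-2\epsilon$, where $e_0=\operatorname{avg}_x\|w_x\|^2$. The chosen packing $\mathcal G$ thus satisfies $e(\mathcal G)\ge e_0-12\epsilon$.

Let $\iota(U)=\operatorname{avg}_{x,x'\in U}\mathbf 1\{f(x)\ne f(x')\}$ and $\bar\iota=\operatorname{avg}_{U\in\mathcal G}\iota(U)$. Jensen's inequality and (13) give
$$\begin{aligned}\|u_U\|^2-\epsilon\le\Big\|\operatorname*{avg}_{x\in U}w_x\Big\|^2&=\operatorname*{avg}_{x\in U}\|w_x\|^2-\tfrac12\operatorname*{avg}_{x,x'\in U}\|w_x-w_{x'}\|^2\\&\le\operatorname*{avg}_{x\in U}\|w_x\|^2-\tfrac\delta2\iota(U).\end{aligned}$$
Averaging over $U\in\mathcal G$ yields $e(\mathcal G)\le e_0+2\epsilon-\delta\bar\iota/2$. Hence $\bar\iota\le28\epsilon/\delta$.

*Step 2: compression separates every pair of states.* Let $f(x)\ne f(x')$ and $z=w_x-w_{x'}$. Each $z(i,\cdot)$ takes values in $[-1,1]$ and is constant on latent states. Its variance on a block $B$ is therefore at most $2\iota(B)$. It follows that
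$$\|u_x-u_{x'}\|^2\ge\|z\|^2-\epsilon-2\bar\iota\ge\delta/2.\tag{14}$$

*Step 3: each round isolates one state.* Condition on the first batch. By Lemma 5.2 and a union bound over at most $n^b$ sets, outside probability $2ne^{-\ell}$ the second batch estimates $\|u_U\|^2$ within $5\epsilon$ for all $|U|=b$. Assume this too.

Suppose the unlabeled contexts form a nonempty union of latent states, and let $\theta$ be the largest $\|u_x\|^2$ among them. Every state has at least $b$ contexts, because $\epsilon\le1/\eta$. The selected set $U$ therefore has $\|u_U\|^2\ge\theta-10\epsilon$, so
$$\operatorname*{avg}_{x\in U}\|u_x-u_U\|^2=\operatorname*{avg}_{x\in U}\|u_x\|^2-\|u_U\|^2\le10\epsilon.$$
Let $x_0\in U$ minimize $\|u_x-u_U\|$. Then $\|u_{x_0}-u_U\|\le\delta/30$. For $x$ in the state of $x_0$,
$$\langle u_x,u_U\rangle\ge\|u_U\|^2-\delta/30.$$
For any other unlabeled $x$, (14) gives $\|u_x-u_U\|\ge\sqrt{\delta/2}-\delta/30\ge\frac23\sqrt\delta$. Hence
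$$\langle u_x,u_U\rangle=\tfrac12\big(\|u_x\|^2+\|u_U\|^2-\|u_x-u_U\|^2\big)\le\|u_U\|^2+5\epsilon-\tfrac29\delta\le\|u_U\|^2-\delta/5.$$
Since $10\epsilon\le\delta/1000$, test (11) selects exactly the state of $x_0$, provided the third batch estimates these inner products within $5\epsilon$.

To justify that proviso, consider the idealized procedure that always removes the true state of $x_0$. Its $S$ sets $U$ depend only on the first two batches. By Lemma 5.2, the third batch is accurate for all these sets and all $x$ outside probability $2nSe^{-\ell}$. On that event, the decoder follows the idealized procedure by induction. ∎

**Proposition 5.4.** *With probability $1-O(1/T)$, the spectral decoder returns $f$ up to relabeling.*

Collecting $L'$ arrays takes $O(H+n\ell+L'\lambda n^2\ell)$ steps. For the collision decoder, $b\ge\epsilon n/(2S)$ and $\sqrt L\le1+b/(\epsilon^2\sqrt n)$, so
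$$L\lambda n^2=\frac{n^{3/2}\sqrt L}{\epsilon b}\le\frac{2S\sqrt n}{\epsilon^2}+\frac n{\epsilon^3}.$$
For the spectral decoder, $L\lambda n^2=O(nS\ell)$. The respective lengths of the first phase are therefore
$$O\big(H+(n+S\sqrt n)\ell\big)\qquad\text{and}\qquad O(H+nS\ell^2).\tag{15}$$

#### Part 3: The regret of elimination

Assume that $P(\cdot\mid x,a)$ depends on $x$ only through $g(x)$. This holds when $g$ is the identity and when $g$ equals $f$ up to relabeling.

By (3), $P(\cdot\mid x,a)$ is a mixture that gives weight $1/\kappa$ to the uniform distribution. Thus $PV(x,a)$ lies in the interval (12). Together with $P\le\kappa/n$, this gives, for every $v$,
$$\operatorname{sp}(Pv)\le\gamma\operatorname{sp}(v),\qquad\operatorname{sp}(Pv)\le\kappa\operatorname{avg}|v|.\tag{16}$$
Since $1+\gamma\kappa=\kappa$, induction gives $\operatorname{sp}(V_h^*)\le\kappa$. The projection onto (12) likewise ensures $\operatorname{sp}(\hat V_h^j)\le\kappa$.

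**Lemma 5.5.** *In every epoch, $\operatorname{avg}_{h,x}\beta_h^j(x)\le8\kappa^{3/2}\sqrt{S'A\ell/(K_jH)}$.*

**Lemma 5.6.** *With probability at least $1-1/T$, for all completed epochs $j$, all $h,x$, and all $a\in\mathcal A_h^{j-1}(x)$,*
$$\big|\hat U_h^j(g(x),a)-P\hat V^{j-1}_{h+1}(x,a)\big|\le\beta_h^j(x).$$

**Proposition 5.7.** *The second phase has expected regret $O(H+\sqrt{S'AT\ell})$.*

*Proof.* On the event of Lemma 5.6, we prove the following by induction on $j$, for all $h$ and $x$:

- (a) $\mathcal A_h^j(x)$ contains every optimal action;
- (b) $\operatorname{sp}\big(P(\hat V_h^j-V_h^*)\big)\le E_h^j$.

Both hold for $j=0$, and (b) is trivial at $h=H+1$. For the inductive step, fix $h$ and write $E=E^{j-1}_{h+1}$ and $\beta=\beta_h^j$.

By (b), all values of $P(\hat V^{j-1}_{h+1}-V^*_{h+1})$ lie in one interval $[c,c+E]$. Hence, for $a\in\mathcal A_h^{j-1}(x)$,
$$\hat Q_h^j(x,a)-Q_h^*(x,a)\in[c-\beta(x),\ c+E+\beta(x)].$$
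By (a), $\hat V_h^j(x)-V_h^*(x)$ lies in the same interval. We can therefore write $\hat V_h^j-V_h^*=v_1+v_2$ with $\operatorname{sp}(v_1)\le E$ and $|v_2|\le\beta$. Applying the two bounds of (16) to $v_1$ and $v_2$, respectively, proves (b).

The same inclusions show that $\hat V_h^j(x)-\hat Q_h^j(x,a)$ is within $E+2\beta(x)$ of $\mathrm{gap}_h(x,a)$. This proves (a), and also
$$\mathrm{gap}_h(x,a)\le2E^{j-1}_{h+1}+4\beta_h^j(x)\qquad\text{for }a\in\mathcal A_h^j(x).\tag{17}$$

Let $F=\sqrt{S'A\ell/H}$ and $\bar E_j=\operatorname{avg}_{h\in[H]}E_h^j$. Lemma 5.5 gives $\operatorname{avg}_{h,x}\beta_h^j(x)\lesssim F\gamma^{j/4}$. Thus $\bar E_j\le\gamma\bar E_{j-1}+O(F\gamma^{j/4})$, and so $\bar E_j\lesssim\gamma^j+F\gamma^{j/4}$.

Each context has probability at most $\kappa/n$ at every step. By (4) and (17), the policy $\pi^{j+1}$ therefore has regret $O(H\gamma^j+HF\gamma^{j/4})$ per episode. It is played for at most $3\gamma^{-j/2}$ episodes, and the first epoch has two episodes. Every completed epoch $j$ satisfies $\gamma^{-j/2}\le K$. Up to a constant, the total is at most
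$$H+\sum_{j\ge1:\ \gamma^{-j/2}\le K}\big(H\gamma^{j/2}+HF\gamma^{-j/4}\big)\lesssim H+HF\sqrt K=H+\sqrt{S'AT\ell}.$$
Failure of the event in Lemma 5.6 adds at most $1$. ∎

Taking $S'=n$ proves Theorem 1.4(iii), and also (i) and (ii) when $n<\kappa S$. Otherwise, the regret of the first phase is at most its length (15). Incorrect decoding has probability $O(1/T)$ and adds $O(1)$. Given correct decoding, Proposition 5.7 applies with $S'=S$, because the second phase uses fresh episodes. This proves (i) and (ii). Variants (ii) and (iii) need only polynomially many elementary operations and at most one singular value decomposition. ∎

## A On the structural properties

We prove Lemma 2.1. The minimizer of (6) over $c$ is a weighted average of the ratios $p(s\mid t,a)/p(\tilde s\mid t,a)$, so it lies in $[1/\eta,\eta]$. It suffices to compare (6) with the expression in braces in (5) for $c$ in this interval.

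Since $n\ge\kappa S$, (3) gives $n_t\ge2$ and $cq_x\le1/2$. Moving one context changes state sizes by at most a factor two and leaves $p$ unchanged. Hence $\omega(t,a)\asymp1/(SA)$.

For probability vectors $u,v$ with positive entries,
$$\frac12\sum_i\frac{(u_i-v_i)^2}{u_i\vee v_i}\le\mathrm{KL}(u,v)\le\sum_i\frac{(u_i-v_i)^2}{v_i}.$$
The Bernoulli parameters in (5) have order $1/n$ and are at most $1/2$. The first divergence in (5) therefore has order $nq_x^2\big(cp(\tilde s\mid t,a)-p(s\mid t,a)\big)^2$. The second has order $S\sum_t\big(p(t\mid\tilde s,a)-p(t\mid s,a)\big)^2$. Substituting $q_x\asymp S/n$ gives the two terms of (6). Every comparison loses only a factor polynomial in $\eta$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.2

Write $p(t\mid s,a)=n_t\,w(s,a,t)/n$, so that $w\in[1-\rho,1+\rho]$. Since $n_t/b\in[1-\rho,1+\rho]$ and emissions are uniform, the choice of $\rho$ gives reachability.

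Let $\Xi$ consist of those $\xi$ for which each of the vectors
$$\xi(s,\cdot)-\xi(s',\cdot)\ \ (s<s'),\qquad\xi(\cdot,j),\qquad\xi(\cdot,j)\pm\xi(\cdot,j')\ \ (j<j')$$
has mean square at least $c_0$. There are at most $14J^2$ such vectors. Each has $k\ge J$ independent coordinates $X_i$ with densities at most $1/2$. Thus
$$\mathbb P\Big[\sum_iX_i^2<c_0k\Big]\le e^k\prod_i\mathbb E\,e^{-X_i^2/c_0}\le z^k,\qquad z=\tfrac e2\sqrt{\pi c_0}.$$
Choose the absolute constant $c_0$ so that $z=1/5600$. The complement of $\Xi$ then has measure at most $14J^2z^J\le14(4z)^J\le0.01$.

Fix $\xi\in\Xi$, $s\ne\tilde s$ and $c$. Note that $Sn_t/n\ge1/4$ for all $t$, and that at least $2/7$ of the states are targets.

If $s$ and $\tilde s$ are decision states, restrict the second term of (6) to targets $t$ and probes $a$. This gives $\Delta(s,\tilde s;c)\ge\frac1{16}\cdot\frac27\cdot\frac13c_0\rho^2$.

Otherwise, the first term of (6) is at least $X/16$, where
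$$X=\operatorname*{avg}_{t,a}\big(c'w(t,a,\tilde s)-w(t,a,s)\big)^2,\qquad c'=cn_{\tilde s}/n_s.$$
For targets $t$ we have $w(t,\cdot,\cdot)=1$, so $X\ge\frac27(c'-1)^2$. Since $w\le3/2$,
$$\operatorname*{avg}_{t,a}\big(w(t,a,\tilde s)-w(t,a,s)\big)^2\le2X+\tfrac92(c'-1)^2\le18X.$$
For decision states $t$ and probes $a$, the difference on the left equals, up to sign, $\rho\xi(t,j)$, $2\rho\xi(t,j)$ or $\rho(\xi(t,j)\pm\xi(t,j'))$. The left side is therefore at least $c_0\rho^2/6$.

In both cases $\Delta(s,\tilde s;c)\ge c_0\rho^2/1728$. Lemma 2.1 completes the proof. ∎

### B.2 Proof of Lemma 3.3

All target contexts lead to $\nu_0$. At every step $h\le H$, the optimal value in $(j,+1)$ therefore exceeds that in $(j,-1)$ by exactly $1$. An action with transition law $\nu_u$ thus has
$$Q_h^*(x,a)=r_h(x,a)+\operatorname{avg}V^*_{h+1}+\mathbf 1\{h<H\}\frac bn\sum_ju_j.$$
Recall that $1/14\le bJ/n\le1/4$. At a decision context, every probe has gap at least $1/2$. For $h<H$, every action other than $a^*_{f(x)}$ has gap at least $\varepsilon/14$.

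Given the past, each decision context occurs with probability exactly $1/n$. Both claims follow from (4) and $K(H-1)\ge T/2$. ∎

### B.3 Proof of Lemma 3.4

Let $\mathbb P_0$ be the law of the interaction in the unchanged MDP, and let $\mathbb P_a$ be its law given $a^\circ=a$. Let $N_a$ count the plays of $a$ in $\mathcal U$. We have
$$\mathrm{KL}(\nu_0,\nu_{\varepsilon\mathbf 1})=-\frac{bJ}n\ln(1-\varepsilon^2)\le\varepsilon^2.$$
The chain rule and Pinsker's inequality give
$$\mathbb E_a[Z_{\mathcal U}(a)]\le\mathbb E_0[Z_{\mathcal U}(a)]+\varepsilon\sqrt{\mathbb E_0[N_a]}.$$
Average over $a^\circ$ and apply Jensen's inequality. The claim follows from $\sum_aZ_{\mathcal U}(a)\le1$ and $\sum_a\mathbb E_0[N_a]\le T|\mathcal U|/n$. ∎

### B.4 Proof of Lemma 3.5

Condition on $f$, and let $s=f(x)$. Generate the outcomes of successive probes at $x$ from a list $Y_1,Y_2,\dots$. Generate those at the other contexts of $s$ from a list $Y_1',Y_2',\dots$. Under $\mathbb P$, all entries are i.i.d. with law $\nu_{\rho\xi(s,\cdot)}$ given $\xi$. Under $\mathbb P^x$, the $Y_i$ are instead independent and uniform.

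The row $\xi(s,\cdot)$ affects the interaction only through these lists. Under both laws, $Z_x\mathbf 1_{\mathcal E_x}$ is the same $[0,1]$-valued function of $(Y_{1:m},Y'_{1:m'})$ and of independent remaining randomness. To compute it, simulate the interaction and return zero if a further list entry is needed. By Pinsker's inequality, it suffices to bound the divergence between the two laws of $(Y_{1:m},Y'_{1:m'})$ by $\min\{m,4mm'/S\}$.

The law of $Y'_{1:m'}$ is the same in both cases. Under $\mathbb P$, the conditional law of $Y_i$ given $Y'_{1:m'}$ and $Y_{1:i-1}$ is $\nu_{\rho\hat\xi}$, where $\hat\xi$ is the posterior mean of $\xi(s,\cdot)$.

Both the prior and the likelihood factorize over $j$. Hence $\hat\xi_j=0$ unless one of the conditioning samples fell in $(j,+1)$ or $(j,-1)$. Consequently,
$$\mathrm{KL}(\nu_{\rho\hat\xi},\nu_0)\le\frac{2b}n\rho^2\sum_j\hat\xi_j^2\le\frac2S\min\{J,m+m'\}\le\min\{1,4m'/S\}.$$
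Summing over $i\le m$ with the chain rule gives the required bound. ∎

## C Proofs for Section 5

We use the following form of Chernoff's bound. Suppose adapted indicators have conditional means bounded below by deterministic numbers with sum $m$. Then their sum is below $m/2$ with probability at most $e^{-m/8}$, since it stochastically dominates a sum of independent indicators with those means.

### C.1 Proof of Lemma 5.1

Consider a call $\mathrm{Sample}(\mathbf a,m)$. For each $x$, generate in advance an infinite i.i.d. list of pairs $(i,y)$, with $i$ uniform and $y\sim P(\cdot\mid x,a_i)$. Let each visit to $x$ use the next pair. This reproduces the law of the interaction. By Poisson splitting, the counts among the first $\tau_x$ pairs of the lists are independent Poisson variables with means $mP(y\mid x,a_i)/|\mathbf a|$.

The routine returns these ideal counts unless some $x$ has fewer than $\tau_x$ visits. We have $\mathbb P[\tau_x>2m+\ell]\le e^{m(e-1)-2m-\ell}\le e^{-\ell}$. By (3) and Chernoff's bound, $x$ has fewer than $4(m+\ell)$ visits with probability at most $e^{-\ell}$. Substituting the ideal counts in both calls thus changes the data with probability at most $4ne^{-\ell}$.

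Thinning and splitting into piles preserve independence. In each pile, the count of $(i,x,y)$ has mean $\lambda nP(y\mid x,a_i)/(\kappa\hat d(y))=\lambda\tilde W_i(x,y)$. This proves the first claim.

In the first call, the number of records ending in $y$ is $\mathrm{Poi}(m_0d(y))$, and $d(y)\ge1/\kappa$. Poisson tail bounds give $|\hat d(y)/d(y)-1|\le\epsilon/2$ for all $y$ outside probability $2ne^{-\ell}$. Then $|d/\hat d-1|\le\epsilon$. Since $W\le\eta^2/\kappa\le1/2$, the entrywise bounds in (13) follow.

Finally, let $f(x)=s\ne\tilde s=f(x')$. The quantity $\|w_x-w_{x'}\|^2$ is an average of $R$ i.i.d. $[0,1]$-valued variables, one for each $a_i$. Using $n_t/n\ge1/(\eta S)$ and $\bar p\le\eta/S$, their mean is at least
$$\frac1{2\eta^3\kappa^2}\,\Delta\big(s,\tilde s;\bar p(s)/\bar p(\tilde s)\big)\ge2\delta.$$
The average is below $\delta$ with probability at most $e^{-R\delta/4}\le e^{-\ell}$. A union bound over pairs of states finishes the proof. ∎

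### C.2 Proof of Lemma 5.2

The count $N_j(i,U,B)$ is Poisson with mean $z=\lambda b|U|\tilde u$, where $\tilde u\in[0,1]$ is within $\epsilon$ of $u_U(i,B)$. The choice of $L$ ensures $z\le\lambda b^2\le\epsilon$. Since $z-z^2/2\le1-e^{-z}\le z$, the ratio
$$\frac{\mathbb P[N_j(i,U,B)\ge1]}{\lambda b|U|}$$
lies in $[0,1]$ and is within $2\epsilon$ of $u_U(i,B)$. The same holds for $N_j'$ and $U'$. By independence, $\mathbb E\,\hat c_{\mathcal G}(U,U')$ is at most $1$ and is within $4\epsilon$ of $\langle u_U,u_{U'}\rangle$.

Now write $\hat c_{\mathcal G}(U,U')=X/M$, where $X$ is a sum of independent indicators and
$$M=2LRG\lambda^2b^3|U|\ge LRn\lambda^2b^2|U|=R|U|/\epsilon^2.$$
As $\mathbb EX\le M$ and $R\ge3\ell$, Bernstein's inequality gives
$$\mathbb P[|X-\mathbb EX|>\epsilon M]\le2e^{-\epsilon^2M/3}\le2e^{-|U|\ell}.$$
For the average over $U\in\mathcal G$, the indicators remain independent because the blocks are disjoint. The same argument applies with $|U|=b$ and $M$ multiplied by $G$. ∎

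### C.3 Proof of Proposition 5.4

We use the matrix Bernstein inequality [18, Theorem 1.6]. Let $X_k$ be independent, centered $n\times n'$ matrices with $\|X_k\|_{\rm op}\le1$. If $\sigma^2$ bounds the operator norms of $\sum_k\mathbb EX_kX_k^\top$ and $\sum_k\mathbb EX_k^\top X_k$, then
$$\mathbb P\Big[\Big\|\sum_kX_k\Big\|_{\rm op}>t\Big]\le(n+n')\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big).$$
By taking limits of binomial variables, this also holds for a centered matrix of independent Poisson entries, with $\sigma^2$ the largest row or column sum of their means.

Let $\bar N=(L\lambda)^{-1}\sum_jN_j$ and $\zeta=\epsilon\sqrt{nn'/(\eta S)}\le n'$. Take $\sigma^2=L\lambda n'$ and $t=L\lambda\zeta$. The fraction in the exponent is at least $\frac38L\lambda\zeta^2/n'\ge\ell$. Hence $\|\bar N-\tilde W\|_{\rm op}\le\zeta$ with probability $1-O(1/T)$. Condition on $N_1,\dots,N_L$ for which this holds.

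Let $\tilde w_x$ be row $x$ of $\tilde W$. Its first half depends only on $f(x)$. Its second half is $d(x)/\hat d(x)$ times a vector depending only on $f(x)$. Thus $\tilde W$ has rank at most $2S$. It follows that $\|\bar N(I-\Pi)\|_{\rm op}\le\zeta$ and $\|\tilde W(I-\Pi)\|_{\rm op}\le2\zeta$.

Let $\bar w$ be the average of the rows of $\tilde W$ in the state $s=f(x)$. Then
$$|\bar w(I-\Pi)|\le2\zeta/\sqrt{n_s}\le2\epsilon\sqrt{n'}.$$
Both $\bar w$ and $\tilde w_x$ are within $\epsilon\sqrt{n'}$ of $w_x$. Therefore $|\tilde w_x\Pi-w_x|\le4\epsilon\sqrt{n'}$.

The arrays $N_j'$ are independent of $\Pi$, so
$$\mathbb E\big|(\lambda^{-1}N'_j(x,\cdot)-\tilde w_x)\Pi\big|^2\le\operatorname{tr}(\Pi)/\lambda=2S/\lambda\le\epsilon^2n'/10.$$
By Markov's inequality, $\lambda^{-1}N_j'(x,\cdot)\Pi$ is within $5\epsilon\sqrt{n'}$ of $w_x$ with probability at least $0.9$.

By (13) and $10\epsilon<\sqrt\delta/2$, each of the $L$ independent comparisons of a pair $x,x'$ is correct with probability at least $0.8$. Hoeffding's inequality bounds the probability of an incorrect vote by $e^{-0.18L}\le e^{-\ell}$. A union bound over pairs completes the proof. ∎

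### C.4 Proof of Lemma 5.5

After the $A$ tokens of $(h,x)$ are placed, every action in $\mathcal A_h^{j-1}(x)$ has load at least one. If one of these tokens raises a load to $i$, then every action in that set has final load at least $\max\{1,i-1\}\ge i/2$. Summing over all $AnH$ tokens and applying the Cauchy–Schwarz inequality gives
$$A\sum_{h,x}\max_{a\in\mathcal A_h^{j-1}(x)}\Lambda(g(x),a)^{-1/2}\le\sum_{s,a}\sum_{i=1}^{\Lambda(s,a)}\sqrt{\frac2i}\le\sum_{s,a}\sqrt{8\Lambda(s,a)}\le\sqrt{8S'A\cdot AnH}.$$
The average of these maxima is thus at most $\sqrt{8S'/(nH)}$. Multiplying by $\kappa\sqrt{8\ell\kappa nA/K_j}$ gives the claim. ∎

### C.5 Proof of Lemma 5.6

Condition on the history before epoch $j$. This fixes $\pi^j$, $m_j$ and $\hat V^{j-1}$. Fix $h$ and a pair $(s,a)$ with $m=m_j(s,a)>0$. We bound the estimation error by $\kappa\sqrt{8\ell/m}$.

If $m\le8\ell$, this bound is deterministic. Both the estimate and its target lie in (12), an interval of length at most $\kappa$.

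Suppose $m>8\ell$. Given the preceding context–action pairs, the pair at step $h'$ visits $(s,a)$ with probability at least $(\kappa n)^{-1}\sum_{x:g(x)=s}\pi^j_{h'}(a\mid x)$. Over the epoch these lower bounds sum to $m$. There are therefore at least $\lceil m/2\rceil$ visits outside probability $e^{-\ell}$.

All contexts with label $s$ have the same transition law. The outcomes of successive visits to $(s,a)$ can thus be generated from one i.i.d. list. Apply Hoeffding's inequality to its first $\lceil m/2\rceil$ entries, using $\operatorname{sp}(\hat V^{j-1}_{h+1})\le\kappa$. The claimed error bound fails with probability at most $2e^{-\ell}$. Projection onto (12) cannot increase the error.

A union bound over $j,h,s,a$ gives total failure probability at most $3TnAe^{-\ell}\le1/T$. ∎
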